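# On the number of observations needed to detect tangent alternatives to rotational symmetry about an unspecified axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tangent von Mises–Fisher (vMF) and tangent elliptical distributions were introduced as alternatives to rotational symmetry on the unit sphere of $\mathbb R^p$. We ask how many observations are needed to detect them when neither the axis nor the angular distribution is specified. For tangent vMF alternatives with skewness intensity $\kappa$, the answer is $p^5/\kappa^4+p^4/\kappa^2+\kappa^2$, up to constant factors, for all $p\ge4$ and $\kappa>0$. Very strong skewness is thus hard to detect, and no intensity can be detected uniformly with $o(p^2)$ observations. For tangent elliptical alternatives whose shape has condition number $1+\lambda\le2$, the answer is $p^3/\lambda^2$ for all $p\ge3$, whereas order $p/\lambda^2$ suffices when the axis is specified. A single test, valid in finite samples, attains all these orders.

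## 1 Introduction

### 1.1 Motivation

Given an axis $\theta$, a random vector on the unit sphere $\mathcal S^{p-1}$ can be written as
$$X=V\theta+\sqrt{1-V^2}\,U,\tag{1}$$
where $V=\theta^TX$ is the cosine and the sign $U$ is a unit vector orthogonal to $\theta$. Rotational symmetry about $\theta$ means that $U$ is uniform and independent of $V$. García-Portugués, Paindaveine and Verdebout (2020), henceforth GPV, kept the independence and gave $U$ a vMF or an angular central Gaussian law. This defines the *tangent vMF* and *tangent elliptical* distributions.

For a fixed dimension and a fixed regular angular function $g$, GPV found that leaving $\theta$ unspecified costs little. Asymptotically it costs nothing against tangent elliptical alternatives. Against tangent vMF alternatives it costs a constant factor, except when $g(t)\propto\exp(a\arcsin t)$, where the Fisher information is singular.

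These results are pointwise in $g$, so they do not give a sample size that guarantees a prescribed power. When $\theta$ is specified, one can discard the cosines and $g$ plays no role. When it is not, a suitable $g$ may hide a non-uniform sign completely. For instance, if $\mu\perp\theta$, the density proportional to $(\mu^Tx)^2$ makes $V$ and $U$ independent with $U$ non-uniform, yet it is rotationally symmetric about $\mu$. We therefore ask: *how well can the angular distribution hide a vMF or an angular central Gaussian sign, and how many observations expose it in the worst case?*

To our knowledge, this question has not been considered. Jupp and Spurr (1983) and García-Portugués et al. (2021) study Sobolev tests of symmetry in fixed dimension. The high-dimensional results of GPV are null limits for a specified axis. Cutting et al. (2017) and Jiang and Pham (2025) give high-dimensional detection thresholds for uniformity, which apply to the signs only when the axis is specified. In Euclidean space, Banerjee and Ghosh (2024) obtain minimax rates for spherical symmetry about a given center, with separation measured by a kernel discrepancy. That a singular information matrix can lead to the rate $n^{-1/4}$ is well known in parametric models of fixed dimension (Rotnitzky et al., 2000; Hallin and Ley, 2014).

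### 1.2 Summary of the main contributions

We determine the required sample size up to factors that depend only on the level and the power.

| Alternatives | Specified axis (sufficient) | Unspecified axis (necessary and sufficient) |
|---|---|---|
| Tangent vMF, $p\ge4$, $\kappa>0$ | $1+p^{3/2}/\kappa^2$ | $p^5/\kappa^4+p^4/\kappa^2+\kappa^2$ |
| Tangent elliptical, $p\ge3$, $0<\lambda\le1$ | $p/\lambda^2$ | $p^3/\lambda^2$ |

The last column is the contribution. Its first entry also holds for $p=3$, except that our bounds then differ by a logarithmic factor as $\kappa\to0$.

The main step is an inequality that separates each tangent distribution from all rotationally symmetric ones, with no regularity assumption on either. It rests on a Stein-type identity; see Xu and Matsuda (2020) and Fischer et al. (2024) for other uses of such identities on spheres. The test follows the minimum distance principle (Wolfowitz, 1957; Romano, 1988). The lower bounds apply the second-moment method (Ingster and Suslina, 2003) to three explicit angular distributions.

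Section 2 defines the test and states the main results. Section 3 compares them with the specified-axis problem, and Section 4 lists open questions. Appendix A contains the proofs, which use the lemmas of Appendix B.

## 2 Testing rotational symmetry about an unspecified $\theta$

Throughout, $p\ge3$ and $0<\alpha<\beta<1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, except that bounds on sample sizes may involve $\alpha$ and $\beta$. We write $v_\theta(x)=\theta^Tx$ and, for $x\ne\pm\theta$,
$$u_\theta(x)=\frac{x-v_\theta(x)\theta}{\sqrt{1-v_\theta(x)^2}}.$$
Let $\mathcal R_p$ be the set of all distributions on $\mathcal S^{p-1}$ that are rotationally symmetric about some axis, that is, invariant under all orthogonal maps fixing some unit vector.

### 2.1 Tangent distributions and sample complexity

**Definition 1.** A *tangent distribution* is the law of (1) when $V$ has an arbitrary distribution $G$ on $(-1,1)$ and is independent of $U$.

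(i) It belongs to $\mathcal{TM}_p(\kappa)$ if $U$ has density proportional to $\exp(\kappa\mu^Tu)$ for some unit vector $\mu\perp\theta$.

(ii) It belongs to $\mathcal{TE}_p(\lambda)$ if $U=\mathbf N/\|\mathbf N\|$, where $\mathbf N\sim\mathcal N(0,\Lambda)$ on $\theta^\perp$ and the extreme eigenvalues of $\Lambda$ are $1$ and $1+\lambda$.

In these classes $\theta$, $G$, $\mu$ and $\Lambda$ all vary freely.

**Definition 2.** The *sample complexity* $n^*(\mathcal C)$ of a class $\mathcal C$ is the smallest $n$ for which some test based on $n$ independent observations has level $\alpha$ over $\mathcal R_p$ and power at least $\beta$ at every $P\in\mathcal C$.

### 2.2 The proposed test

Let $\mathcal A$ consist of all intersections of two open spherical caps and all *rectangles*
$$\{x:\ a<v_\theta(x)<a',\ \ \mu^Tu_\theta(x)>b\},$$
where $\theta\perp\mu$ are unit vectors, $-1\le a<a'\le1$ and $b\in\mathbb R$. Put
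$$d(P,Q)=\sup_{A\in\mathcal A}|P(A)-Q(A)|,\qquad d(P,\mathcal R_p)=\inf_{Q\in\mathcal R_p}d(P,Q).$$
With $P_n$ the empirical distribution, the test $\phi^{\rm md}$ rejects rotational symmetry when
$$d(P_n,\mathcal R_p)>\frac{K}{\alpha}\sqrt{\frac pn}.$$

**Proposition 1.** *For a suitable absolute constant $K$ and all $n$ and $p$, the test $\phi^{\rm md}$ has level $\alpha$ over $\mathcal R_p$. Its power is at least $\beta$ at every $P$ with*
$$d(P,\mathcal R_p)>K\{\alpha^{-1}+(1-\beta)^{-1}\}\sqrt{p/n}.$$

This proposition is standard. The difficulty is to bound $d(P,\mathcal R_p)$ from below and to show that no other test does better.

### 2.3 Non-null results under tangent vMF alternatives

**Theorem 1.** *Let $\kappa>0$ and*
$$N_p(\kappa)=\frac{p^5}{\kappa^4}+\frac{p^4}{\kappa^2}+\kappa^2 .$$

(i) *Every $P\in\mathcal{TM}_p(\kappa)$ satisfies $d(P,\mathcal R_p)\gtrsim\sqrt{p/N_p(\kappa)}$.*

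(ii) *If $p\ge4$, or if $p=3$ and $\kappa\ge1$, then $n^*(\mathcal{TM}_p(\kappa))\asymp N_p(\kappa)$, and $\phi^{\rm md}$ attains this order. If $p=3$ and $\kappa<1$, then*
$$\kappa^{-4}/\log(e/\kappa)\lesssim n^*(\mathcal{TM}_3(\kappa))\lesssim\kappa^{-4}.$$

The three terms of $N_p(\kappa)$ dominate for $\kappa\le\sqrt p$, for $\sqrt p\le\kappa\le p$ and for $\kappa\ge p$, respectively. In the first range, our least favorable distribution makes skewness look like a small displacement of the axis. In the other two, it is almost rotationally symmetric about the skewness direction $\mu$, which is orthogonal to $\theta$.

This explains why large intensities are hard to detect. The signs then cluster around $\mu$. If the cosines cluster around zero at a matching rate, the sample forms a nearly round cloud about $\mu$.

Since $N_p(\kappa)\ge2p^2$ and $N_p(p)\le3p^2$, Theorem 1 has the following consequence.

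**Corollary 1.** *There are constants $C>c>0$, depending only on $\alpha$ and $\beta$, such that the following holds for all $p\ge4$ and all $n$. Let $\kappa_{n,p}=p^{5/4}n^{-1/4}+p^2n^{-1/2}$.*

(i) *The test $\phi^{\rm md}$ has power at least $\beta$ against every tangent vMF distribution with $C\kappa_{n,p}\le\kappa\le c\sqrt n$.*

(ii) *If $\kappa\le c\kappa_{n,p}$ or $\kappa\ge C\sqrt n$, no level-$\alpha$ test has power at least $\beta$ throughout $\mathcal{TM}_p(\kappa)$. If $n\le cp^2$, this is so for every $\kappa>0$.*

### 2.4 Non-null results for tangent elliptical alternatives

**Theorem 2.** *Let $0<\lambda\le1$.*

(i) *Every $P\in\mathcal{TE}_p(\lambda)$ satisfies $d(P,\mathcal R_p)\gtrsim\lambda/p$.*

(ii) *We have $n^*(\mathcal{TE}_p(\lambda))\asymp p^3/\lambda^2$, and $\phi^{\rm md}$ attains this order.*

In fixed dimension, the root-$n$ detection rate found by GPV thus holds uniformly over all angular distributions, and it needs no estimator of the axis. By Theorem 1, the same is not true of tangent vMF alternatives.

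Each lower bound in Theorems 1 and 2 opposes one null distribution to the rotations of one alternative. The bounds therefore remain valid when $G$ is the least favorable distribution and is known.

## 3 Comparison with the specified-$\theta$ problem

The next result is included only as a benchmark. For vMF signs it is a finite-sample form of the rate obtained by Cutting et al. (2017).

**Proposition 2.** *Suppose that the same $\theta$ is specified under both hypotheses. Then $n^*\lesssim1+p^{3/2}/\kappa^2$ for tangent vMF alternatives, and $n^*\lesssim p/\lambda^2$ for tangent elliptical alternatives with $\lambda\le1$.*

At $\kappa=p$, a bounded number of observations suffices when the axis is specified, while order $p^2$ is needed when it is not. Against tangent elliptical alternatives, an unspecified axis costs nothing pointwise, but it costs a factor of order at least $p^2$ in the worst case.

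## 4 Perspective for future research

The test $\phi^{\rm md}$ is conservative, and we do not know how to compute it efficiently when $p$ is large. It would be useful to know whether a polynomial-time test attains the same sample sizes. We have also left open the logarithmic factor for weak skewness on $\mathcal S^2$ and the case of shapes with large condition number.

## Appendix A. Proofs of the main results

Put $m=p-1$ and $k=p-2$. Given unit vectors $\theta\perp\mu$, write
$$v=\theta^Tx,\qquad w=\mu^Tx,\qquad S=\sqrt{1-v^2},\qquad W=w/S=\mu^Tu_\theta(x).$$
If $G$ has density proportional to $g(v)(1-v^2)^{(k-1)/2}$ and the sign has density proportional to $h(\mu^Tu)$, then the tangent distribution has density proportional to $g(v)h(W)$.

For $\kappa\ge0$, let $w_0\in[0,1)$ solve $\kappa(1-w_0^2)=kw_0$, and set
$$T=\sqrt{1-w_0^2},\qquad \tau=\frac{T}{\sqrt k},\qquad\sigma=\frac{T^2}{4\sqrt k},\qquad\delta_\kappa=\frac{\kappa T^4}{k^{3/2}},\qquad J=[w_0-\sigma,w_0+\sigma].\tag{2}$$
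Then $J\subset(-1,1)$ and $1-t^2\asymp T^2$ for $t\in J$. Moreover,
$$w_0=\kappa\tau^2,\qquad\tau^{-2}=k+\kappa w_0\asymp p+\kappa,\qquad \delta_\kappa=\frac{w_0T^2}{\sqrt k}\le1,\qquad\delta_\kappa\asymp\frac{\kappa\sqrt p}{(p+\kappa)^2}.\tag{3}$$
It follows that
$$\frac{p}{\delta_\kappa^2\min(1,\kappa\tau)^2}\asymp\frac{(p+\kappa)^4}{\kappa^2}\Big(1+\frac p{\kappa^2}\Big)\asymp N_p(\kappa).\tag{4}$$

We repeatedly use *Gaussian domination*: if $\xi$ is a coordinate of a uniform vector on $\mathcal S^{m-1}$, the even moments of $\sqrt m\,\xi$ are at most those of $\mathcal N(0,1)$.

### Proof of Proposition 1

Suppose a class of sets has $l$ real parameters, and membership is a Boolean formula in $j$ polynomial inequalities of degree at most $D$. Then its Vapnik–Chervonenkis (VC) dimension is at most $2l\log_2(8eDj)$ (Goldberg and Jerrum, 1995). For $\mathcal A$ we have $l=O(p)$ and $j,D=O(1)$, so the VC dimension is $O(p)$.

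For a class of VC dimension $M$, the expected supremum of $|P_n-P|$ is $O(\sqrt{M/n})$ (Devroye and Lugosi, 2001, Chapters 3–4). Hence $\mathrm E\,d(P_n,P)\le K\sqrt{p/n}$ for every $P$. Both claims follow from Markov's inequality and
$$|d(P_n,\mathcal R_p)-d(P,\mathcal R_p)|\le d(P_n,P).$$

As for measurability, approximation from inside reduces the supremum over $\mathcal A$ to a countable one. The sublevel sets of the statistic are therefore analytic, hence universally measurable. ∎

### Proof of Theorems 1(i) and 2(i)

Let $P$ be a tangent distribution in either class, with axis $\theta$. Let $Q\in\mathcal R_p$ have axis $\theta'$, and put $d=d(P,Q)$. Choose a unit vector $\mu\perp\theta$ such that $\theta'=c\theta+s\mu$, where $c^2+s^2=1$. Then $Q$ is invariant under the reflection along any vector of $E=\{\theta,\mu\}^\perp$.

**Step 1: reduction to a sign that is symmetric about $\mu$.** We replace $P$ by a tangent distribution $P_1$ with the same $\theta$ and $G$, changing the law of $(v,W)$ by $O(d)$ in total variation. The new sign density will be proportional to $h(\mu^Tu)$, where
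$$h(t)=e^{\kappa t}\qquad\text{or}\qquad h(t)=(1-\rho t^2)^{-m/2},\quad -1\le\rho\le\tfrac12,\quad|\rho|\ge\lambda/4.\tag{5}$$

*The vMF case.* Let $\mu_0$ be the skewness direction of $P$. After changing the signs of $\mu$ and $s$ if needed, $\mu_0=\mu\cos\omega+\nu\sin\omega$ with $0\le\omega\le\pi/2$ and a unit vector $\nu\in E$.

For a unit vector $e\perp\theta$ with $e^T\mu_0=\sin\omega'$, where $0\le\omega'\le\pi/2$, let $\Psi(\omega')=\mathrm E_P\operatorname{sign}(e^TU)$. Write $e=\mu_0\sin\omega'+e_0\cos\omega'$ with $e_0$ a unit vector orthogonal to $\theta$ and $\mu_0$. Conditioning on $|\mu_0^TU|$ and $|e_0^TU|$ gives
$$\Psi(\omega')=\mathrm E\big[\tanh(\kappa|\mu_0^TU|)\,\mathbf 1\{|e_0^TU|\cos\omega'<|\mu_0^TU|\sin\omega'\}\big].$$
So $\Psi$ is nondecreasing. The hemispheres $\{\pm\nu^Tx>0\}$ have equal $Q$-mass, whence $\Psi(\omega)\le2d$.

For $\omega>0$, the reflection along $\mu_0-\mu$ exchanges the vMF densities with directions $\mu_0$ and $\mu$, and the first is larger exactly where $(\mu_0-\mu)^Tu>0$. Their total variation distance is therefore $\Psi(\omega/2)\le2d$.

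*The elliptical case.* Take orthonormal $a\in\theta^\perp$ and $\nu\in E$. The two sets $\{a^Tx>0,\ \pm\nu^Tx>0\}$ have equal $Q$-mass. By Sheppard's formula, their $P$-masses differ by $\pi^{-1}\arcsin\operatorname{Corr}(a^T\mathbf N,\nu^T\mathbf N)$. Thus
$$|a^T\Lambda\nu|\lesssim d.\tag{6}$$
Taking $a=\mu$ shows that the block of $\Lambda$ linking $\mu$ and $E$ has Euclidean norm $O(d)$.

Let $\Lambda_E$ be the diagonal block on $E$, let $\ell_2$ be its smallest eigenvalue, and let $\ell_1=\mu^T\Lambda\mu$. If $\dim E\ge2$, apply (6) to the normalized sum and difference of two extreme eigenvectors of $\Lambda_E$. This gives $\|\Lambda_E-\ell_2I\|_{\rm op}\lesssim d$, which is trivial if $\dim E=1$. By Weyl's inequality, either $d\gtrsim\lambda$ and we are done, or $|\ell_1-\ell_2|\ge\lambda/2$. In the latter case, give $P_1$ the shape $\operatorname{diag}(\ell_1,\ell_2I)$. Then (5) holds with $\rho=1-\ell_2/\ell_1$.

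All these matrices have eigenvalues in $[1,2]$. Deleting the off-diagonal block changes $\Lambda$ by $O(d)$ in Frobenius norm. By Pinsker's inequality, it changes the law of $\mathbf N$ by $O(d)$ in total variation. After the deletion,
$$W/\sqrt{1-W^2}=\sqrt{\ell_1}\,Z_1/\|\Lambda_E^{1/2}Z_2\|,$$
with $Z_1$ and $Z_2$ independent and standard normal. Given $Z_2$, this is a centered normal variable. Replacing $\Lambda_E$ by $\ell_2I$ multiplies its variance by a factor in $[1,1+O(d)]$, which again changes its law by $O(d)$. This completes the reduction.

From now on, expectations are under $P_1$. We apply Lemma 2 to $P_1$ and $Q$ and use its notation, so that $\varepsilon\lesssim d$. In the vMF case we use (2) and put $\delta=\delta_\kappa$. In the elliptical case we use (2) with $\kappa=0$ and put $\delta=\lambda/p$.

In both cases $W$ has density $\gtrsim1/\sigma$ on $J$. This follows from Lemma 1, since the elliptical sign has density $(1-\rho)^{1/2}h(W)$ relative to the uniform law, and this is $\asymp1$ for $W\in J$. Set
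$$\eta=\varepsilon/\delta\ge\varepsilon,\qquad b=cw_0/\tau,$$
and abbreviate $q_j(Z)=(Z/\tau-b-\mathrm i)^{-j}$ to $q_j$.

**Step 2: the variable $Z$ behaves as if it were zero.** Choose $r(y)=y-y_0$ in the vMF case and $r(y)=y^2-y_0$ in the elliptical case, with $y_0\in[-1,1]$ such that $a_0=0$. Then $a_1=0$ too, because $\varphi$ is constant in the first case and odd in the second.

In the vMF case, with $y=(W-w_0)/\sigma$,
$$a_2=\kappa\sigma\,\mathrm E[(1-W^2)(1-y^2)_+^2(y-y_0)^2]\gtrsim\kappa\sigma T^2\asymp k\delta.$$
In the elliptical case, $t\varphi(t)=m\rho\,t^2/(1-\rho t^2)$, and $x\mapsto x/(1-\rho x)$ has derivative at least $1/4$ on $[0,1]$. Hence
$$|a_2|\ge\tfrac14m|\rho|\sigma^2\,\mathrm E[(1-W^2)(1-y^2)_+^2(y^2-y_0)^2]\gtrsim\lambda\asymp k\delta.$$
Lemma 2 therefore gives
$$|\mathrm E[(Z/\tau)q_j]|\lesssim\eta,\qquad j=1,2.\tag{7}$$
Now use the identities
$$(Z/\tau)q_1=1+(b+\mathrm i)q_1,\qquad(Z/\tau)q_2=q_1+(b+\mathrm i)q_2,$$
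and the second identity multiplied by $\tau Z$. Since $\tau\le1$ and $\tau|b|\le1$, (7) yields
$$(b+\mathrm i)\mathrm Eq_1=-1+O(\eta),\qquad\mathrm Eq_2=(b+\mathrm i)^{-2}+O(\eta),\qquad\mathrm E[Z^2q_2]=O(\eta).\tag{8}$$

**Step 3: a constraint on the axis of $Q$.** Choose $r=1$. Then $a_0\gtrsim T^2=k\tau^2$ and $\tau^2|k+a_2/a_0|\lesssim1$. Also $c\tau a_1/a_0=b$, since both sides equal $c\kappa\tau$ in the vMF case and zero in the elliptical case.

Multiply the inequality of Lemma 2 for $j=1$ by $\tau/a_0$. Using $\tau q_1'=-q_2$ and (7), we obtain
$$|\mathrm E[(s^2+Z^2)q_2]-b\,\mathrm Eq_1|\lesssim\eta.$$
By (8), $s^2/(b+\mathrm i)^2+b/(b+\mathrm i)=O(\eta)$. Thus, for an absolute constant $C_1$,
$$|s^2+b^2+\mathrm ib|\le C_1\eta\,(1+b^2).\tag{9}$$

**Step 4: conclusion.** If $C_1\eta>1/4$, then $d\gtrsim\delta$, which suffices in both cases. Otherwise, the real part of (9) gives $b^2\le1/3$ and $s^2\le1/4$. So $|c|\ge1/2$, and the imaginary part gives $|b|\lesssim\eta$.

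In the vMF case, $|b|=|c|\kappa\tau$, so $\eta\gtrsim\kappa\tau$. In all events $d\gtrsim\delta_\kappa\min(1,\kappa\tau)$, and (4) proves Theorem 1(i).

In the elliptical case, choose $r(y)=y$. By parity $a_0=a_2=0$, while $|a_1|\gtrsim m|\rho|\sigma\gtrsim\lambda\sqrt k$. Since $k\tau=\sqrt k$ and $|c|\ge1/2$, Lemma 2 gives $|\mathrm Eq_1|\lesssim\varepsilon/\lambda\le\eta$. But $b=0$, so (8) says that $\mathrm i\,\mathrm Eq_1=-1+O(\eta)$. Hence $\eta\gtrsim1$, and $d\gtrsim\lambda/p$. ∎

### Proof of Theorem 1(ii)

The upper bound follows from part (i) and Proposition 1. For the lower bound we apply Lemma 3, and write $\mathrm E_\xi$ for the average over the uniform variable in that lemma.

**The case $\kappa\ge\sqrt p$.** By (3), $w_0\gtrsim p^{-1/2}$ and $\kappa w_0\gtrsim1$. Take
$$g(v)=\exp\big(-\kappa w_0/\sqrt{1-v^2}\big),$$
so that the tangent vMF density is proportional to $\exp\{\kappa(w-w_0)/S\}$.

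Fix $\mu$, write $X=w\mu+\sqrt{1-w^2}\,\Xi$, and let $\nu=\theta$ range over the unit sphere of $\mu^\perp$. This is the setting of Lemma 3 with $R=w$, and the corresponding $Q$ is rotationally symmetric about $\mu$. With $\xi=\theta^T\Xi$,
$$S^2=1-(1-w^2)\xi^2,\qquad L=\frac{e^Y}{\mathrm E_\xi e^Y},\qquad Y=\kappa(w-w_0)\Big(\frac1S-1\Big).$$
Since $L$ is even in $\xi$, we have $\chi_o=0$. Put $B=\kappa|w-w_0|(1-w^2)/m$, so that $|Y|\le Bm\xi^2/S$. We claim that
$$Y\le m\xi^2/6,\qquad\min(1,|Y|)\lesssim B(1+m\xi^2)^2.\tag{10}$$

The first bound is clear if $w\le w_0$. If $w>w_0$, convexity in $\xi^2$ gives $1/S-1\le\xi^2(1-w)/w$. Since $(w-w_0)(1-w)/w\le(1-\sqrt{w_0})^2$,
$$Y\le\frac{kw_0(1-\sqrt{w_0})^2}{1-w_0^2}\,\xi^2\le kw_0(1-\sqrt{w_0})\,\xi^2\le\frac{4k}{27}\xi^2.$$
The second bound splits into three cases.

- If $\xi^2\le1/2$, then $1/S\le\sqrt2$.
- If $\xi^2>1/2$ and $|w|\ge w_0/2$, then $1/S\le1/|w|\lesssim\sqrt p\lesssim m\xi^2$.
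- If $\xi^2>1/2$ and $|w|<w_0/2$, then $Bm\xi^2\gtrsim\kappa w_0\gtrsim1$.

Now $|e^Y-1|\le\min(1,|Y|)e^{\max(Y,0)}$. By (10) and Gaussian domination, $\mathrm E_\xi(e^Y-1)^2\lesssim B^2$. On the event $|\xi|\le\{m(1+B)\}^{-1/2}$ we have $|Y|\le\sqrt2$, so $\mathrm E_\xi e^Y\gtrsim(1+B)^{-1/2}$. Therefore
$$\chi^2\lesssim\mathrm E[B^2+B^3],$$
where $w$ has the same law under $Q$ as under the tangent distribution.

Put $D=|w-w_0|/\sigma$. Then $1-w^2\le T^2(1+D)$, so $B\le\delta_\kappa D(1+D)$. Also $|w-w_0|\le|W-w_0|+V^2$. The density of $V$, divided by $\exp\{-(k-1+\kappa w_0)v^2/2\}$, decreases in $|v|$, and $k-1+\kappa w_0\gtrsim\tau^{-2}$. Hence $\mathrm EV^{12}\lesssim\tau^{12}\lesssim\sigma^6$. With Lemma 1, this gives $\mathrm ED^6\lesssim1$, so $\chi^2\lesssim\delta_\kappa^2$. Lemma 3 yields
$$n^*\gtrsim m/\delta_\kappa^2\asymp(p+\kappa)^4/\kappa^2\asymp N_p(\kappa).$$

**The case $\kappa<\sqrt p$.** We first work in $\mathbb R^m$. For a unit vector $\nu$, let $\mathbf y$ have density proportional to
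$$\exp\Big(-\|\mathbf y\|-\frac{\kappa^2}{\|\mathbf y\|}+\kappa\frac{\nu^T\mathbf y}{\|\mathbf y\|}\Big).\tag{11}$$
Its norm and direction are independent, and the direction is vMF with intensity $\kappa$. The factor $e^{-\|\mathbf y\|}$ is the flat analogue of the singular angular function identified by GPV.

Let $P_\nu$ be the law of $\mathbf y-\kappa\nu=R\,\Xi$, where $R=\|\mathbf y-\kappa\nu\|$. Put $\xi=\nu^T\Xi$, $a=\|\mathbf y\|$ and $b=\sqrt{R^2+\kappa^2}$. Then $a^2=b^2+2R\kappa\xi$, so $|a^2/b^2-1|\le|\xi|$. The exponent in (11) equals $-b-Y$, where
$$Y=\frac{(a-b)^2}{2a}=\frac{2\kappa^2R^2\xi^2}{a(a+b)^2}\le\frac{2\kappa^2\xi^2}{a}.\tag{12}$$
Thus $L=e^{-Y}/M(R)$ with $M(R)=\mathrm E_\xi e^{-Y}\le1$. For $\xi\ge0$ we have $a\ge\kappa$, so Jensen's inequality gives $M(R)\ge\frac12e^{-2\kappa/m}\gtrsim1$. Consequently,
$$\chi^2\lesssim\mathrm E_Q\min(1,Y^2),\qquad\chi_o^2\lesssim\mathrm E_Q\{Y(R,\xi)-Y(R,-\xi)\}^2.$$

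Suppose that $m\ge4$. By (12),
$$Y^2\lesssim\frac{\kappa^4\xi^4}{R^2(1-\xi^2)},\qquad\{Y(R,\xi)-Y(R,-\xi)\}^2\lesssim\frac{\kappa^4\xi^6}{R^2(1-\xi^2)}.$$
For $|\xi|>1/2$, the second bound follows from the first. For $|\xi|\le1/2$, it follows from $\{a(a+b)^2\}^{-1}=\{1+O(|\xi|)\}/(4b^3)$.

The beta integral gives $\mathrm E_\xi[\xi^{2j}/(1-\xi^2)]\lesssim m^{-j}$ for $j=2,3$. The density of $R$ is proportional to $M(R)R^{m-1}e^{-b}$, with $M\asymp1$ and $R-b$ increasing in $R$. Comparison with the Gamma$(m)$ law gives $\mathrm ER^{-2}\lesssim m^{-2}$. Hence
$$\chi^2\lesssim\kappa^4/m^4,\qquad\chi_o^2\lesssim\kappa^4/m^5.$$

If $m\in\{2,3\}$, then $\kappa\le2$ and the Lebesgue density of $Q$ is $O(1)$. By (12),
$$\tfrac14\chi_o^2\le\chi^2\lesssim\kappa^4+\int_{\|\mathbf y\|<1}\min(1,\kappa^4\|\mathbf y\|^{-2})\,d\mathbf y.$$
This is $O(\kappa^4)$ if $m=3$ or $\kappa\ge1$, and $O(\kappa^4\log(e/\kappa))$ otherwise. Since $N_p(\kappa)\asymp m^5/\kappa^4$ in the present range, Lemma 3 applies in every dimension when $n$ is at most a small multiple of the claimed lower bound.

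It remains to transfer this to the sphere. Identify $\mathbb R^m$ with $e^\perp$ for a unit vector $e\in\mathbb R^p$, and let
$$\Phi_t(\mathbf y)=(e+t\mathbf y)/\|e+t\mathbf y\|,\qquad t>0.$$
Let $O_t$ be the rotation of the plane spanned by $e$ and $\nu$ that sends $e$ to $e\cos(t\kappa)-\nu\sin(t\kappa)$. The law of $O_t\Phi_t(\mathbf y)$ belongs to $\mathcal{TM}_p(\kappa)$, and the image of $Q$ under $\Phi_t$ belongs to $\mathcal R_p$. For $\mathbf y=y_1\nu+\mathbf y_\perp$ in a bounded set and $t$ small,
$$\Phi_t^{-1}O_t\Phi_t(\mathbf y)=\frac{\{y_1\cos(t\kappa)-t^{-1}\sin(t\kappa)\}\nu+\mathbf y_\perp}{\cos(t\kappa)+ty_1\sin(t\kappa)}.$$
As $t\to0$, these maps and their inverses converge locally in $C^1$ to the translations by $-\kappa\nu$ and $\kappa\nu$. By Scheffé's lemma, the total variation distance between the law of $O_t\Phi_t(\mathbf y)$ and the image of $P_\nu$ under $\Phi_t$ tends to zero. By symmetry, this distance does not depend on $\nu$.

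Choose $t$ so that the distance is below $(\beta-\alpha)/(2n)$. By Lemma 3, every level-$\alpha$ test then has power below $\beta$ at some member of $\mathcal{TM}_p(\kappa)$. ∎

### Proof of Theorem 2(ii)

The upper bound follows from part (i) and Proposition 1. For the lower bound, take $g\equiv1$, and let $\Lambda$ have eigenvalue $1$ along $\mu$ and $1+\lambda$ on $\{\theta,\mu\}^\perp$. The density is proportional to $(1+\lambda W^2)^{-m/2}$.

Fix $\mu$ and let $\theta$ vary, as in the case $\kappa\ge\sqrt p$ above. Then $L=e^{-Y}/\mathrm E_\xi e^{-Y}$ is even in $\xi$, where
$$0\le Y=\frac m2\log\frac{1+\lambda W^2}{1+\lambda w^2}\le\frac{m\lambda}2W^2\xi^2,$$
because $W^2-w^2=W^2v^2$. Jensen's inequality gives $\mathrm E_\xi e^{-Y}\ge e^{-1/2}$.

Separating the cases $\xi^2\le1/2$ and $\xi^2>1/2$ shows that $W^2\le2w^2+2\xi^2$. Under the tangent distribution, the sign density decreases in $|W|$, so $\mathrm Ew^4\le\mathrm EW^4\le3/m^2$. Under $Q$, the variable $w$ has the same law and is independent of $\xi$. Hence
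$$\chi^2\lesssim m^2\lambda^2\,\mathrm E_Q[(w^4+\xi^4)\xi^4]\lesssim\lambda^2/m^2.$$
Lemma 3 gives $n^*\gtrsim m^3/\lambda^2$. ∎

### Proof of Proposition 2

Set $U_i=0$ when $X_i=\pm\theta$, and let $\Sigma$ be the covariance matrix of $U_1$. Then $\|\Sigma\|_{\rm op}\lesssim1/p$ under the null and, by Lemma 1, under vMF alternatives. The Rayleigh statistic $\binom n2^{-1}\sum_{i<j}U_i^TU_j$ thus has mean $\|\mathrm EU_1\|^2$ and variance
$$O\Big(\frac{\|\mathrm EU_1\|^2}{np}+\frac1{n^2p}\Big).$$
The mean vanishes under the null. Under the alternative, integration by parts and Lemma 1 give
$$\|\mathrm EU_1\|=\kappa\,\mathrm E(1-W^2)/k\gtrsim\kappa/(p+\kappa).$$
Chebyshev's inequality proves the first claim.

If $Q$ has axis $\theta$, then (6) holds for all orthonormal $a,\nu\in\theta^\perp$. Using the extreme eigenvectors of $\Lambda$ gives $d(P,Q)\gtrsim\lambda$. The second claim follows as in Proposition 1, with the infimum restricted to such $Q$. ∎

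## Appendix B. Required lemmas

**Lemma 1.** *Let $\kappa\ge0$, and let $W$ have density proportional to $e^{\kappa t}(1-t^2)^{k/2-1}$ on $(-1,1)$. With the notation (2), this density is $\asymp1/\sigma$ on $J$, and $\mathrm E(W-w_0)^6\lesssim\sigma^6$.*

*Proof.* The density is proportional to $f(t)=e^{-A(t)}/(1-t^2)$, where
$$A(t)=-\kappa(t-w_0)-\frac k2\log\frac{1-t^2}{T^2}.$$
The function $A$ is convex, $A(w_0)=A'(w_0)=0$, and $A''\asymp\sigma^{-2}$ on $J$. So $A\lesssim1$ on $J$, and $A(t)\gtrsim|t-w_0|/\sigma$ off $J$. Furthermore,
$$(1-t^2)A'(t)=kt-\kappa(1-t^2)=\tau^{-2}(t-w_0)(1+w_0t).$$
Off $J$, this has modulus at least $\sqrt k/8$: use the first expression for $t<-1/2$ and the second otherwise.

Thus $f\asymp T^{-2}$ on $J$, and $f\le8k^{-1/2}|A'|e^{-A}$ off $J$. It follows that $\int f\asymp k^{-1/2}$, which gives the first claim. It also follows that
$$\mathrm E(W-w_0)^6\lesssim\sigma^6\Big(1+\int_0^\infty x^6e^{-x}dx\Big).\qquad∎$$

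**Lemma 2.** *Let $\theta\perp\mu$ be unit vectors, and let $Q$ be rotationally symmetric about $c\theta+s\mu$, where $c^2+s^2=1$. Let $P_1$ be a tangent distribution with axis $\theta$ and sign density proportional to $h(\mu^Tu)$, with $h$ positive and $C^1$ on $[-1,1]$. Put $\varphi=h'/h$, and let $\varepsilon$ be the supremum of $|P_1-Q|$ over the rectangles defined by this pair $(\theta,\mu)$.*

*Use the notation (2) for any $\kappa\ge0$. For a polynomial $r$ of degree at most two with coefficients in $[-1,1]$, let*
$$\gamma(t)=r(y)(1-y^2)_+^2\quad\text{with }y=\frac{t-w_0}{\sigma},\qquad H(t)=(1-t^2)\gamma(t).$$
*With expectations under $P_1$, let*
$$a_0=\mathrm EH(W),\qquad a_1=\mathrm E[\varphi(W)H(W)],\qquad a_2=\mathrm E[W\varphi(W)H(W)].$$
*Finally, let $Z=sv/S$ and $q_j(z)=\{(z-cw_0)/\tau-\mathrm i\}^{-j}$. Then, for $j=1,2$,*
$$\big|-a_0\,\mathrm E[(s^2+Z^2)q_j'(Z)]-ca_1\,\mathrm Eq_j(Z)+(ka_0+a_2)\,\mathrm E[Zq_j(Z)]\big|\lesssim k\tau\varepsilon.\tag{13}$$

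*Proof.* Write $q=q_j$ and
$$H_1=(1-t^2)\gamma'-kt\gamma,\qquad H_2=k\gamma-(1-t^2)(t\gamma)'.$$
Define a bounded function on the sphere by $\psi(\pm\theta)=0$ and, elsewhere,
$$\psi=-(s^2+Z^2)q'(Z)H(W)+cq(Z)H_1(W)+Zq(Z)H_2(W).$$
We compute its mean under $Q$ and under $P_1$, and then bound the difference.

*The mean under $Q$ is zero.* Let $v'=cv+sw$, $w'=cw-sv$ and $\varrho=\sqrt{1-v^2-w^2}$. Given $v'\in(-1,1)$, the variable $w'$ has density proportional to $\varrho^{k-2}$ on a chord of the unit disc. The derivative along the chord is $\partial=c\,\partial_w-s\,\partial_v$, and
$$\partial S=Z,\qquad\partial W=\frac{c-WZ}S,\qquad\partial Z=-\frac{s^2+Z^2}S,\qquad\partial\varrho^2=-2w'.$$
Since $\varrho^2=S^2(1-W^2)$ and $w'=S(cW-Z)$, the product rule gives
$$\partial\big\{\varrho^k\,q(Z)\gamma(W)/S\big\}=\varrho^{k-2}\psi.$$
The expression in braces tends to zero at both ends of the chord. At an endpoint other than $\pm\theta$, we have $|W|\to1$, so $\gamma(W)$ vanishes nearby. An endpoint can be $\pm\theta$ only if $s\ne0$, and then $q(Z)\to0$ while $\varrho^k/S\le1$. Thus $\mathrm E_Q[\psi\mid v']=0$. Also $\psi=0$ when $v'=\pm1$, so $\mathrm E_Q\psi=0$.

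*The mean under $P_1$.* The density of $W$ is proportional to $h(t)(1-t^2)^{k/2-1}$. For $f\in C^1[-1,1]$, integration by parts gives
$$\mathrm E[(1-W^2)f'(W)-kWf(W)]=-\mathrm E[(1-W^2)\varphi(W)f(W)].$$
Taking $f=\gamma$ and $f=t\gamma$ yields $\mathrm EH_1(W)=-a_1$ and $\mathrm EH_2(W)=ka_0+a_2$. Since $Z$ and $W$ are independent, $\mathrm E_{P_1}\psi$ is the expression inside the modulus in (13).

*The difference of the means.* Let $\|f\|$ be the supremum of $|f|$ plus its total variation. This norm is submultiplicative. Writing each factor as a constant plus an integral of indicators of half-lines, we get
$$\Big|\int_{|v|<1}f_1(v)f_2(W)\,d(P_1-Q)\Big|\le\|f_1\|\,\|f_2\|\,\varepsilon\tag{14}$$
for absolutely continuous $f_1$ and $f_2$. Regroup $\psi$ as
$$-(s^2+Z^2)q'(Z)\,H(W)+cq(Z)\,(H_1+w_0H_2)(W)+(Z-cw_0)q(Z)\,H_2(W).$$

The variable $Z$ is monotone in $v$. Substituting $Z=cw_0+\tau\zeta$ and using $\tau\le1$ shows that the three factors depending on $Z$ have norms $O(1/\tau)$, $O(1)$ and $O(\tau)$.

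The factors depending on $W$ are supported in $J$. We have $\|\gamma\|\lesssim1$ and $\|\gamma'\|\lesssim1/\sigma$, and the restrictions of $1-t^2$ and $1-w_0t$ to $J$ have norms $O(T^2)$. Since
$$H_1+w_0H_2=(1-t^2)\{(1-w_0t)\gamma'-w_0\gamma\}-k(t-w_0)\gamma,$$
these three factors have norms $O(T^2)$, $O(T^2\sqrt k)$ and $O(k)$.

Each of the three products of norms is $O(T\sqrt k)=O(k\tau)$. Hence (14) gives (13). ∎

**Lemma 3.** *Under $Q$, let $R$ and $\Xi$ be independent, with $\Xi$ uniform on $\mathcal S^{m-1}$ and $m\ge2$. For $\nu\in\mathcal S^{m-1}$, let $dP_\nu/dQ=L(R,\xi)$, where $\xi=\nu^T\Xi$ and $\mathrm E_Q[L\mid R]=1$. Put*
$$\chi^2=\mathrm E_Q\{L(R,\xi)-1\}^2,\qquad\chi_o^2=\mathrm E_Q\{L(R,\xi)-L(R,-\xi)\}^2.$$
*There is $c_0=c_0(\alpha,\beta)>0$ with the following property. If $n\chi^2\le c_0m$ and $n\chi_o^2\le c_0\sqrt m$, then every test with level $\alpha$ under $Q^{\otimes n}$ has power at most $(\alpha+\beta)/2$ under some $P_\nu^{\otimes n}$.*

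*Proof.* Let $C_j$ be the Gegenbauer polynomials of $\mathcal S^{m-1}$, normalized by $C_j(1)=1$. Let $e_j$ be the mean square of the degree-$j$ harmonic component of $L$. With $u=\nu^T\nu'$, the Funk–Hecke formula gives
$$\mathcal K(u):=\mathrm E_Q[L(R,\nu^T\Xi)L(R,\nu'^T\Xi)]=1+\sum_{j\ge1}e_jC_j(u).$$
Here $\sum_{j\ge1}e_j=\chi^2$, $e_1\le\chi_o^2$ and $C_1(u)=u$.

Laplace's representation states that $C_j(u)=\mathrm E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform vector on $\mathcal S^{m-2}$ (Müller, 1966). So $|C_j(u)|\le u^2+1/(m-1)$ for $j\ge2$, and
$$0\le\mathcal K(u)\le\exp\{e_1u+\chi^2u^2+\chi^2/(m-1)\}.$$

Let $\bar P$ be the average of $P_\nu^{\otimes n}$ over a uniform $\nu$. With $\nu$ and $\nu'$ independent and uniform, the Cauchy–Schwarz inequality and Gaussian domination give
$$\mathrm E_{Q^{\otimes n}}\Big(\frac{d\bar P}{dQ^{\otimes n}}\Big)^2=\mathrm E\,\mathcal K(u)^n\le\exp\Big(\frac{n\chi^2}{m-1}+\frac{n^2e_1^2}{m}\Big)\Big(1-\frac{4n\chi^2}m\Big)^{-1/4}.$$
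For $c_0<1/4$, this is at most $e^{2c_0+c_0^2}(1-4c_0)^{-1/4}$, which tends to one as $c_0\to0$. For $c_0$ small enough, the total variation distance between $\bar P$ and $Q^{\otimes n}$ is therefore at most $(\beta-\alpha)/2$. ∎
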